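# Slow Adaptation in State and Input Constrained Model Reference Adaptive Control: Gain Reflections and a Sharp Threshold under Small Actuator Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the adaptation gain $\gamma$ can be in a saturated, projection-based model reference adaptive controller (MRAC) whose adaptive law contains a barrier. The plant is linear and multivariable, with unmatched bounded disturbances, and the reference input is Lipschitz. For an ideal actuator, one inequality on the boundary of the error ellipsoid decides, apart from its equality case, whether the error stays inside. This inequality does not involve $\gamma$. The limit $\gamma\to0$ is nevertheless singular. Along trajectories with a continuous disturbance and finitely many regular impacts, the gains freeze inside the ellipsoid and jump on its boundary by an explicit reflection law. Our main result concerns an actuator with small mean lag $\mu$, such as a delay or a first-order filter. Suppose the inequality holds strictly and some admissible fixed gain is unsafe. For the logarithmic barrier, in the worst case over initial conditions and disturbances, $\gamma=\rho^*/\log(1/\mu)$ separates to leading order the gains that keep the error inside from those that do not. The constant $\rho^*$ is given by a finite-dimensional formula and does not depend on the actuator. For a barrier weight with a pole of order $p>1$, the threshold has order $\mu^{p-1}$.

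## I. Introduction

A safety guarantee is useful only if it survives implementation. Barrier Lyapunov functions (BLFs) [2] enforce constraints without online optimization. In MRAC they yield a learning rate that becomes infinite on the boundary of an error ellipsoid [3], [4], and such designs have been extended to input constraints [5], [6]. The controller of Ghosh and Bhasin [1] combines this learning rate with projection and saturation. Its feasibility condition does not contain the adaptation gain, and [1, Remark 4] recommends small gains for smoother transients. At zero gain, however, the controller has no means of enforcing the state constraint. This raises the question studied here: *how slowly can such a controller adapt?*

Fast adaptation is usually regarded as the threat to robustness; see the discussion in [7]. For projection-based MRAC without a barrier, Hussain et al. [8] compute delay margins for boundedness. Actuator dynamics in barrier-based MRAC are treated in [9]. Kamaldar [10] proves a positive distance to the boundary, and hence a bounded update rate, for a logarithmic adaptive law. For controllers with the barrier directly in the feedback gain, delay-tolerant designs are given in [11], [12], and obstructions caused by sampling in [13]. We know of no earlier result that identifies the small-gain limit of a barrier adaptive law, or that gives matching upper and lower bounds on the gain it needs under actuator lag.

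The contributions are as follows.

1. We give a feasibility condition for the controller of [1] that is exact up to equality and needs no matching assumption (Theorem 1). A new condition is necessary, because the one in [1] is not sufficient (Remark 1).
2. We determine the small-gain limit along trajectories with regular impacts, together with the distance to the boundary and the peak control rate (Theorem 2).
3. Under strict feasibility, and when some admissible fixed gain is unsafe, we determine the worst-case minimum adaptation gain for small actuator lag (Theorem 3). We obtain the exact leading constant for the logarithmic barrier and the exact order for power barriers.

Several ingredients are classical. The feasibility condition is of Nagumo type [14], and the gain that attains it is the relay gain of binary MRAC [7]. We remove the lag by Artstein's reduction [15] and resolve jumps by a time change, as in impulsive control [16]. Steep potentials are known to produce elastic impacts in mechanics [17]. The jump we find reduces, when projection and saturation are inactive, to the Motzkin–Schoenberg reflection [18]. Adaptation by correcting violated inequalities goes back to Yakubovich [19].

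We write $\|\cdot\|$ for Euclidean and induced norms, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $[y]_+=\max\{y,0\}$.

## II. Problem Formulation

The plant and reference model are

$$\dot x=Ax+Bu_a+d,\qquad \dot x_r=A_rx_r+B_rr,$$

where $x\in\mathbb R^n$, the actuator output is $u_a\in\mathbb R^m$, and $d$ is measurable with $\|d\|\le\bar d$. The matrix $A_r$ is Hurwitz, and $A_r^\top P+PA_r=-Q$ with $P,Q\succ0$. The reference $(x_r,r)$ is fixed on $[0,\infty)$, with $r$ bounded and Lipschitz. Let $e=x-x_r$.

**State constraint.** Suppose $\|x_r\|\le\bar{\mathcal X}-\xi$ with $\xi>0$. The controller secures $\|x\|<\bar{\mathcal X}$ by enforcing

$$h\triangleq\xi^2\lambda_{\min}\{P\}-e^\top Pe>0.\tag{1}$$

Our results concern (1). It coincides with the state constraint when $n=1$, $x_r\equiv0$ and $\xi=\bar{\mathcal X}$, and in general it is stronger.

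**Input constraint.** The command must satisfy $\|u\|\le\bar{\mathcal U}$. Let $\operatorname{sat}$ be the Euclidean projection onto this ball.

Put $\Theta=[\hat K_x\ \hat K_r]$, $\omega=(x,r)$, $b=B^\top Pe$ and $\Phi=b\omega^\top$. The controller is

$$u=\operatorname{sat}(\Theta\omega),\qquad \dot\Theta=\gamma h^{-p}\operatorname{proj}(\Theta,-\Phi),\qquad\gamma>0,\ p\ge1.\tag{2}$$

Here $\operatorname{proj}(\Theta,\cdot)$ is the orthogonal projection onto the tangent cone at $\Theta$ of

$$\Omega=\{\|\hat K_x\|\le\bar K_x,\ \|\hat K_r\|\le\bar K_r\}.$$

The case $p=1$ is the law of [1], with $\Gamma_x=\Gamma_r=\gamma I$ and this form of projection. The case $p=2$ comes from the rational barrier in [4]. Define

$$\Psi(y)=\log(1/y)\quad(p=1),\qquad\Psi(y)=\frac{y^{1-p}}{p-1}\quad(p>1),$$

so that $\Psi'(y)=-y^{-p}$.

The actuator has mean lag $\mu\in[0,1]$:

$$u_a(t)=\int u(t-\mu\zeta)\,\nu(d\zeta),\tag{3}$$

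where $\nu$ is a fixed probability measure on $(0,\infty)$ with mean one. A point mass gives a pure delay, and $e^{-\zeta}d\zeta$ gives a first-order filter. Before the initial time $t_0\ge0$, the command is any Borel function bounded by $\bar{\mathcal U}$.

We use the following standard facts [20]. For integrable $F$, the equation $\dot\Theta=\operatorname{proj}(\Theta,F)$ has a unique absolutely continuous solution from each point of $\Omega$. It satisfies $|\dot\Theta|\le|F|$ and $\langle\dot\Theta-F,\Theta-\Theta'\rangle\le0$ for all $\Theta'\in\Omega$. Two solutions satisfy

$$|\Theta_1(t)-\Theta_2(t)|\le|\Theta_1(0)-\Theta_2(0)|+\int_0^t|F_1-F_2|.\tag{4}$$

Picard iteration with (4) gives a unique maximal closed-loop solution with $h>0$. It is global unless $h\to0$ in finite time.

For $h_0>0$, we call $(\gamma,\mu)$ **$h_0$-safe** if every solution with $h(t_0)\ge h_0$ is global. This is required for all $t_0$, all $\Theta(t_0)\in\Omega$, all past commands and all disturbances. The objective is to determine the $h_0$-safe pairs when $\mu$ is small.

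## III. Closed-Loop Analysis

### A. Adaptation with the plant frozen

Write $z=(e,x_r,r)$, and let

$$Z_0=\{(e,x_r(t),r(t)):h=0,\ t\ge0\}.$$

When $\mu=0$, we have $\dot h=-g$, where

$$g(z,d,\Theta)=2e^\top P(Ax-A_rx_r-B_rr+d)+2b^\top\operatorname{sat}(\Theta\omega).$$

On $Z_0$, this outward speed is largest for the disturbance $d^*(z)=\bar dPe/\|Pe\|$. Define

$$f=2e^\top P(Ax-A_rx_r-B_rr)+2\bar d\|Pe\|,\qquad\kappa=\bar K_x\|x\|+\bar K_r\|r\|,$$

$$G(z)=f-2\|b\|\min\{\bar{\mathcal U},\kappa\}.$$

Our feasibility condition is

**(F)** $\ \delta\triangleq-\sup_{Z_0}G>0$.

For fixed $z$, let $\vartheta(s)$ solve $\vartheta'=\operatorname{proj}(\vartheta,-\Phi(z))$ with $\vartheta(0)=\Theta$. Set

$$J(s;z,d,\Theta)=\int_0^sg(z,d,\vartheta(s'))\,ds',$$

$$\rho^*=\sup\{J(s;z,d^*(z),\Theta):s\ge0,\ z\in Z_0,\ \Theta\in\Omega\}.\tag{5}$$

By (4), $J$ is continuous in all its arguments, and it is $C^1$ in $s$. The constant $\rho^*$ does not depend on $\gamma$, $p$, $\mu$ or $\nu$. It is positive exactly when some fixed gain in $\Omega$ allows a positive outward speed somewhere on $Z_0$.

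**Lemma 1.** *Let $D$ be the Frobenius diameter of $\Omega$. For $z\in Z_0$, $\|d\|\le\bar d$ and $\Theta\in\Omega$,*

$$g(z,d^*(z),\Theta)\ge G(z),\qquad J(s;z,d,\Theta)\le D^2+sG(z).$$

*In particular, (F) implies $\rho^*\le D^2$.*

*Proof.* Both claims are immediate if $b=0$, so let $b\ne0$. The vector $v=\Theta\omega$ has $\|v\|\le\kappa$. Hence $\|\operatorname{sat}(v)\|\le\min\{\bar{\mathcal U},\kappa\}$, which gives the first claim.

For the second, let

$$\Theta^\circ=-\frac b{\|b\|}\Big[\bar K_x\frac{x^\top}{\|x\|}\ \ \bar K_r\frac{r^\top}{\|r\|}\Big]\in\Omega,$$

with a zero block if $x$ or $r$ vanishes. Then $\langle\Phi,\Theta^\circ\rangle=-\kappa\|b\|$. Since $\|\operatorname{sat}(v)-v\|\le\kappa-\min\{\bar{\mathcal U},\kappa\}$,

$$g(z,d,\Theta)\le G(z)+2\langle\Phi,\Theta-\Theta^\circ\rangle.$$

Along the frozen flow, $\frac d{ds}|\vartheta-\Theta^\circ|^2\le-2\langle\Phi,\vartheta-\Theta^\circ\rangle$. Add the two inequalities, with $\Theta=\vartheta(s)$, and integrate. ∎

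### B. Constraint satisfaction at every gain

While $h\ge0$, all of $z$, $\Theta$ and $u_a$ are bounded. So there is a constant $L\ge1$, independent of $\gamma$ and $\mu$, with the following properties. The signals $z(t)$ and $h(t)$ are $L$-Lipschitz in time. The functions $g$ and $\Phi$ are bounded by $L$ and are $L$-Lipschitz in their arguments.

To remove the lag, set

$$\hat e(t)=e(t)+B\int\Big(\int_{t-\mu\zeta}^tu(\tau)\,d\tau\Big)\nu(d\zeta).$$

Then $\|\hat e-e\|\le\|B\|\bar{\mathcal U}\mu$ and $\dot{\hat e}=Ax+Bu+d-\dot x_r$. Let $\hat h$ be given by (1) with $\hat e$ in place of $e$. After enlarging $L$,

$$|\hat h-h|\le L\mu,\qquad|\dot{\hat h}+g(z,d,\Theta)|\le L\mu.\tag{6}$$

We also use the adaptation clock

$$s(t)=\gamma\int_{t_0}^th^{-p},$$

in which $d\Theta/ds=\operatorname{proj}(\Theta,-\Phi(z))$.

**Theorem 1.** *(a) Let (F) hold, and fix $p\ge1$ and $\varepsilon>0$. There is $c>0$, independent of $\gamma$, $\mu$, $d$ and the initial data, with the following property. For $\gamma,h_0>0$, define $h_1$ and $h_2$ by*

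$$h_1=\min\{h_0,c,c\gamma^{1/p}\},\qquad\Psi(2h_2)=\Psi(h_1/2)+\frac{\rho^*+\varepsilon}\gamma.\tag{7}$$

*If $0\le\mu\le ch_2$ and $h(t_0)\ge h_0$, then the solution is global and $h(t)>h_2$ for all $t\ge t_0$.*

*(b) Let $\sup_{Z_0}G>0$ and $\mu=0$. There are an initial time, an initial error with $h>0$, and a constant disturbance for which $h$ reaches zero in finite time, for every $\gamma$, $p$ and $\Theta(t_0)$.*

*Proof.* (a) Note that $h_2<h_1$. Suppose $h$ first equals $h_2$ at time $t_2$, and let $t_1$ be the last earlier time at which $h=h_1$. On $[t_1,t_2]$ we have $\mu\le ch$ and $h\le c$.

Take $c$ small, with $Lc\le1/2$. By (6), $|\hat h/h-1|\le Lc$, and

$$\frac d{ds}\gamma\Psi(\hat h)=-(h/\hat h)^p\,\dot{\hat h}\le g(z,d,\Theta)+O(c).\tag{8}$$

The implied constants, here and below, do not depend on $\gamma$, $\mu$ or the solution.

Let $S=(D^2+1)/\delta$. Divide $[t_1,t_2]$ into consecutive windows on which $s$ increases by $S$, followed by a last window on which it increases by at most $S$. Since $dt/ds=h^p/\gamma\le c$, each window lasts at most $cS$.

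For a window starting at $\tau$, obtain $z_\tau\in Z_0$ from $z(\tau)$ by rescaling $e(\tau)$ onto the ellipsoid. Then $\|z(t)-z_\tau\|=O(c)$ throughout the window. By (4), $\Theta$ stays within $O(c)$ of the frozen flow at $z_\tau$ started from $\Theta(\tau)$. By (8), the increase of $\gamma\Psi(\hat h)$ over a window of $s$-length $s'$ is therefore at most

$$J(s';z_\tau,d^*(z_\tau),\Theta(\tau))+O(c).$$

Choose $c$ so that this $O(c)$ term is less than $\min\{1,\varepsilon\}$. Lemma 1 gives $J(S)\le-1$, so each full window contributes a negative amount. The last window contributes less than $\rho^*+\varepsilon$.

On the other hand, $\hat h(t_1)\ge h_1/2$ and $\hat h(t_2)\le2h_2$. By (7), the total increase is at least $\rho^*+\varepsilon$, a contradiction.

(b) Choose $z_*=(e_*,x_r(t_*),r(t_*))\in Z_0$ with $G(z_*)>0$, and let $d\equiv d^*(z_*)$. By Lemma 1, $g\ge G(z_*)/2$ on a ball around $z_*$, uniformly in $\Theta\in\Omega$. Start at $t_*$ with $e=(1-\eta)e_*$. For small $\eta>0$, $h$ reaches zero in time $O(\eta)$, before $z$ can leave the ball. ∎

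**Remark 1.** Theorem 1 of [1] cannot replace this result. Take

$$A=A_r=-I_2,\quad B=B_r=(0,1)^\top,\quad r\equiv0,\quad x(0)=x_r(0)=0,\quad d=(2,0)^\top,\quad\bar{\mathcal X}=1.$$

The matching conditions hold, and condition C1 of [1] holds for large $\bar{\mathcal U}$. Yet $x_1(t)=2(1-\exp(-t))$ for every input, so the state constraint fails. The proof in [1] applies its bound on the saturation error even when that bound is negative.

### C. The small-gain limit

In this subsection $d$ is continuous. We define a *limit trajectory* $(x^0,\Theta^0)$ as follows. While $h>0$, the gain is constant and the plant runs with an ideal actuator. A time $\tau$ at which $h=0$ is an *impact*. At an impact, let $J(s)=J(s;z(\tau),d(\tau),\Theta^-)$, where $\Theta^-$ is the incoming gain, and reset the gain to

$$\Theta^+=\vartheta(s^+),\qquad s^+=\text{the first positive zero of }J.\tag{9}$$

The impact is *regular* if $J'(0)>0$, $s^+<\infty$ and $J'(s^+)<0$. Its *depth* is $\rho=\max_{[0,s^+]}J$.

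If $m=1$, or if saturation is inactive, then $J$ is concave, because $\langle\Phi,\vartheta\rangle$ is nonincreasing. In these cases (F) makes every impact with $J'(0)>0$ regular.

If both saturation and projection are inactive, then $J(s)=g^-s-|\Phi|^2s^2$ with $g^-=J'(0)$. Hence

$$\Theta^+=\Theta^--\frac{g^-}{|\Phi|^2}\Phi,\qquad\rho=\Big(\frac{g^-}{2|\Phi|}\Big)^2.$$

The gain is thus *reflected* across the hyperplane of gains that make the error tangent to the ellipsoid. The depth is its squared distance to that hyperplane.

The proofs rest on the variables

$$\sigma=t-t_0+s(t),\qquad w=\hat h-\gamma\Psi(\hat h).$$

On every maximal solution, $\sigma$ ranges over all of $[0,\infty)$. Indeed, if $h\to0$ at a finite time $T$, then $h\le L(T-t)$, and so $s\to\infty$.

With primes denoting $d/d\sigma$, the limit of $Y=(t,e,\Theta,w)$ will solve the relay system

$$\begin{aligned}
&w'=-g(z,d(t),\Theta),\qquad w(0)=h(t_0),\\
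&t'=1,\quad e'=Ax+B\operatorname{sat}(\Theta\omega)+d-\dot x_r,\quad\Theta'=0&&\text{where }w>0,\\
&t'=0,\quad e'=0,\quad\Theta'=\operatorname{proj}(\Theta,-\Phi)&&\text{where }w<0.
\end{aligned}\tag{10}$$

Call a Lipschitz solution of (10) *regular* if $g\ne0$ whenever $w=0$. A limit trajectory with regular impacts gives such a solution: $w=h$ between impacts, and each impact is expanded into an interval of length $s^+$ on which $w=-J$.

**Lemma 2.** *Fix $t_0$, $e(t_0)$, $\Theta(t_0)$ and a continuous $d$. Let $Y^0$ be a regular solution of (10) on $[0,\Sigma]$. Consider closed-loop solutions $Y_k$ with $\gamma_k\to0$, $\mu_k\to0$ and arbitrary past commands. Suppose $\Sigma_k\le\Sigma$ and $\mu_k/h_k\to0$ uniformly on $[0,\Sigma_k]$. Then*

$$\max_{[0,\Sigma_k]}\|Y_k-Y^0\|\to0.$$

*Proof.* We have $t_k'=(1+\gamma_kh_k^{-p})^{-1}$ and $s_k'=1-t_k'$. By (6), $\hat h_k/h_k\to1$ uniformly, and

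$$w_k'=\frac{1+\gamma_k\hat h_k^{-p}}{1+\gamma_kh_k^{-p}}\,\dot{\hat h}_k=-g+o(1).$$

The $Y_k$ are therefore uniformly Lipschitz, and $w_k(0)\to h(t_0)$. Extend each as a constant beyond $\Sigma_k$. Every subsequence has a further subsequence along which $\Sigma_k\to\Sigma'$ and $Y_k\to Y$ uniformly. On $[0,\Sigma']$, the limit $w$ is $C^1$ with $w'=-g$. We consider compact subintervals of $[0,\Sigma')$ on which $w$ has constant sign.

*Case 1: $w>0$.* Since $w_k\le(1+\gamma_k)\hat h_k$, the $h_k$ are bounded away from zero. Hence $t_k'\to1$ and $s_k'\to0$. Passing to the limit in the integral equation for $\hat e_k$ gives the second line of (10).

*Case 2: $w<0$.* Now $\gamma_k\Psi(\hat h_k)$ is bounded below by a positive constant, so $h_k\to0$. Since $y^{-p}/\Psi(y)\to\infty$ as $y\to0$, we get $\gamma_kh_k^{-p}\to\infty$. Hence $t_k'\to0$ and $s_k'\to1$, and (4) gives the third line of (10).

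It remains to show that $Y=Y^0$ on $[0,\Sigma']$. Suppose they agree up to some $\sigma_1<\Sigma'$. Either $w(\sigma_1)\ne0$, or regularity gives $w'(\sigma_1)\ne0$. In both cases $Y$ and $Y^0$ are in the same mode just after $\sigma_1$. Solutions in each mode are unique, so the agreement continues. ∎

**Theorem 2.** *Let $\mu=0$ and $p\ge1$, and fix the initial data and a continuous disturbance. Suppose the limit trajectory has finitely many impacts in $[t_0,T]$, all regular and none at $T$. Let $I\subset[t_0,T]$ be a compact interval containing exactly one impact, of depth $\rho$, which lies in its interior. The following hold as $\gamma\to0$.*

**P1:** *The solution exists on $[t_0,T]$, and $x\to x^0$ uniformly. Also $\Theta\to\Theta^0$ uniformly on compact sets that contain no impact.*

**P2:** *$\gamma\Psi(\min_Ih)\to\rho$.*

**P3:** *If $p=1$, then $\gamma\log\operatorname{ess\,sup}_I\|\dot u\|\to\rho$. If $p>1$, then $\operatorname{ess\,sup}_I\|\dot u\|$ lies between two positive multiples of $\gamma^{-1/(p-1)}$.*

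*Proof.* Apply Lemma 2 with $\Sigma_k=\Sigma$ and $t^0(\Sigma)$ slightly larger than $T$. The function $t^0(\sigma)$ is strictly increasing outside the impact intervals, and $e^0$ is constant on those intervals. This gives P1.

Lemma 2 also gives $\min_Iw\to-\rho$. Since $w=h-\gamma\Psi(h)$ is increasing in $h$, we obtain $\min_Ih\to0$ and P2.

The upper bounds in P3 follow from P2 and $\|\dot u\|=O(1+\gamma h^{-p})$.

For the lower bounds, fix $0<a<\rho$ and let $s_2$ maximize $J$ on $[0,s^+]$. By the mean value theorem, there is $s_1<s_2$ with $J>a$ on $[s_1,s_2]$ and $J'(s_1)>0=J'(s_2)$. Since $g$ depends on the gain only through the command, the limiting commands at $s_1$ and $s_2$ differ.

By Lemma 2, for small $\gamma$, the command $u$ changes by at least a fixed positive amount over the corresponding $\sigma$-interval, and $\gamma\Psi(h)\ge a$ there. Since $t'\le h^p/\gamma$, this change takes time at most

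$$(s_2-s_1)\,\gamma^{-1}\big(\Psi^{-1}(a/\gamma)\big)^p.$$

This is $O(\gamma^{-1}\exp(-a/\gamma))$ for $p=1$, and $O(\gamma^{1/(p-1)})$ for $p>1$. For $p=1$, let $a\uparrow\rho$. ∎

## IV. Feasibility Analysis under Actuator Lag

Theorem 2 shows that a small gain concentrates the adaptation into very short bursts. The next theorem determines when the actuator can no longer follow them. It holds on the infinite horizon and assumes neither regular impacts nor a continuous disturbance.

**Theorem 3.** *Let (F) hold and let $\rho^*>0$.*

*(a) Let $p=1$ and $0<\varepsilon<\rho^*$. For every sufficiently small $h_0>0$ there is $\mu_0\in(0,1)$ such that, for $0<\mu\le\mu_0$, the pair $(\gamma,\mu)$ is*

$$h_0\text{-safe for all }\gamma\ge\frac{\rho^*+\varepsilon}{\log(1/\mu)},\qquad\text{not }h_0\text{-safe for all }0<\gamma\le\frac{\rho^*-\varepsilon}{\log(1/\mu)}.$$

*(b) Let $p>1$. For every sufficiently small $h_0>0$ there are $\mu_0,c_1,c_2>0$ such that, for $0<\mu\le\mu_0$, the pair $(\gamma,\mu)$ is $h_0$-safe for all $\gamma\ge c_2\mu^{p-1}$ and not $h_0$-safe for all $0<\gamma\le c_1\mu^{p-1}$.*

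*The safety statements hold for every $h_0>0$. The failures occur for one constant disturbance and one of finitely many initial conditions, all independent of $\gamma$ and $\mu$, whatever the past command.*

*Proof of safety.* The number $h_2$ in (7) is nondecreasing in $\gamma$. It therefore suffices to check $\mu\le ch_2$ at the smallest gain claimed.

For $p=1$, apply Theorem 1 with $\varepsilon/2$. At $\gamma=(\rho^*+\varepsilon)/\log(1/\mu)$ and for small $\mu$,

$$ch_2=\tfrac14c^2\gamma\,\mu^{(\rho^*+\varepsilon/2)/(\rho^*+\varepsilon)}\ge\mu.$$

For $p>1$, we have $\gamma\Psi(h_1/2)=O(\gamma^{1/p})$ as $\gamma\to0$. So $h_2\ge c'\gamma^{1/(p-1)}$ for some $c'>0$ and all small $\gamma$, and a large $c_2$ suffices.

*Proof of failure.* Put $a=\rho^*-\varepsilon$ if $p=1$, and $a=0$ if $p>1$.

*Step 1: the initial conditions.* By (5), there are $z_*=(e_*,x_r(t_*),r(t_*))\in Z_0$, $\Theta_*\in\Omega$ and $\bar s>0$ with $J(\bar s)>a$, where

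$$J=J(\cdot\,;z_*,d_*,\Theta_*),\qquad d_*=d^*(z_*).$$

By continuity we may take $t_*>0$. Fix the disturbance $d\equiv d_*$.

The critical values of the $C^1$ function $J$ on $[0,\bar s]$ form a compact set, which is null by Sard's theorem. So for each $\alpha\in[0,a]$ there is $\beta\in(0,J(\bar s)-a)$ such that neither $\beta$ nor $\beta+\alpha$ is a critical value. We say that $\beta$ *serves* $\alpha$. The same $\beta$ serves all nearby $\alpha$, so finitely many values of $\beta$ serve all of $[0,a]$.

For each of these values, let $s_\beta$ be the last point of $[0,\bar s]$ at which $J=\beta$. The frozen flow started from $\vartheta(s_\beta)$ has integral

$$J_\beta(s)=J(s_\beta+s)-\beta.$$

This function is positive on $(0,\bar s-s_\beta]$, and $J_\beta'(0)>0$. If $\beta$ serves $\alpha$, then $J_\beta$ first equals $\alpha$ at some $s_\alpha\in[0,\bar s-s_\beta)$, and $J_\beta'(s_\alpha)>0$.

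Run the plant backward from $(t_*,e_*)$ for a short time, with an ideal actuator and the fixed gain $\vartheta(s_\beta)$. Since $J_\beta'(0)>0$, this gives an initial condition with $h(t_0)>0$ whose first impact is at $z_*$. Let $h_0$ be at most the smallest of these finitely many values $h(t_0)$.

*Step 2: approach to the boundary.* Suppose the claim fails. Then there are $\mu_k\to0$ and gains $\gamma_k$ for which each of these initial conditions has a global solution for some past command. Moreover $\gamma_k\Psi(\mu_k)\le a$ if $p=1$, and $\gamma_k\Psi(\mu_k)\to0$ if $p>1$.

In both cases $\gamma_k\to0$, and along a subsequence $\gamma_k\Psi(\mu_k)\to\alpha\in[0,a]$. Use the initial condition of a $\beta$ that serves $\alpha$. Put $\ell_k=\mu_k\log(1/\mu_k)$. For every fixed $C>0$,

$$\gamma_k\Psi(C\mu_k)\to\alpha,\qquad\gamma_k\Psi(C\ell_k)\to\alpha,\qquad\gamma_k\mu_k\ell_k^{-p}\to0.\tag{11}$$

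The solution $Y^0$ of (10) reaches $z_*$ at $\sigma_*=t_*-t_0$, and then $w^0(\sigma_*+s)=-J_\beta(s)$. Choose $\Sigma$ slightly larger than $\sigma_*+s_\alpha$. Then $Y^0$ is regular on $[0,\Sigma]$. Also $w^0+\alpha$ is positive before $\sigma_*+s_\alpha$ and negative after it.

Let $\Sigma_k$ be the first $\sigma\le\Sigma$ at which $h_k=\ell_k$, or $\Sigma$ if there is none. Lemma 2 applies because $\mu_k/\ell_k\to0$. On $[0,\Sigma_k]$,

$$w_k\ge-\gamma_k\Psi(\ell_k/2)\to-\alpha.$$

Since $w^0(\Sigma)<-\alpha$, we must have $\Sigma_k<\Sigma$ for large $k$. Then (11) gives $w_k(\Sigma_k)\to-\alpha$, and so $\Sigma_k\to\sigma_*+s_\alpha$.

Write $\Theta_\alpha=\vartheta(s_\beta+s_\alpha)$. At the corresponding times $\tau_k$,

$$h(\tau_k)=\ell_k,\qquad(z,\Theta)(\tau_k)\to(z_*,\Theta_\alpha),\qquad2\chi\triangleq g(z_*,d_*,\Theta_\alpha)>0.$$

*Step 3: the correction arrives too late.* The actual speed $-\dot h$ is a continuous function of $(z,u_a)$. It equals $2\chi$ at $z_*$ when $u_a$ is the command generated there by $\Theta_\alpha$.

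Choose $\eta>0$ small, and choose $0<\zeta_1<\zeta_2$ with $\nu([\zeta_1,\zeta_2])$ close to one. Let

$$N=\{\|z-z_*\|\le\eta,\ |\Theta-\Theta_\alpha|\le\eta\}.$$

By (3), these choices can be made so that $\dot h(t)\le-\chi$ whenever

$$\|z(t)-z_*\|\le2\eta\quad\text{and}\quad(z,\Theta)\in N\text{ throughout }[t-\zeta_2\mu_k,\,t-\zeta_1\mu_k].\tag{12}$$

Let $\tau_k'$ be the first time after $\tau_k$ at which either $h=\chi\zeta_1\mu_k/2$ or $(z,\Theta)$ reaches $\partial N$.

On $[\tau_k,\tau_k+\zeta_2\mu_k]$ we have $\ell_k/2\le h\le2\ell_k$ for large $k$. The clock $s$ increases there by $O(\gamma_k\mu_k\ell_k^{-p})\to0$. Hence $\tau_k'>\tau_k+\zeta_2\mu_k$.

It follows that (12) holds for all $t\in[\tau_k+\zeta_2\mu_k,\ \tau_k'+\zeta_1\mu_k]$, so $\dot h\le-\chi$ on this interval. In particular,

$$\tau_k'-\tau_k\le\zeta_2\mu_k+2\ell_k/\chi\to0.$$

The further increase of $s$ up to $\tau_k'$ is at most

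$$\frac{\gamma_k}\chi\big[\Psi(\chi\zeta_1\mu_k/2)-\Psi(2\ell_k)\big],$$

which tends to zero by (11). Thus $(z,\Theta)(\tau_k')\to(z_*,\Theta_\alpha)$, and for large $k$ the stopping condition must be $h(\tau_k')=\chi\zeta_1\mu_k/2$. But then

$$h(\tau_k'+\zeta_1\mu_k)\le-\chi\zeta_1\mu_k/2<0,$$

which contradicts global existence. ∎

**Remark 2.** Step 3 uses nothing about the commands after $\tau_k'$ except their bound. Redefining the law on or beyond the boundary therefore cannot prevent the crossing.

Read as a statement about $\mu$, part (a) says that the worst-case lag margin of the logarithmic law is exponentially small in $1/\gamma$, with exponent $\rho^*$. In contrast, (7) bounds this margin away from zero uniformly over $\gamma\ge1$. For constraint satisfaction with this controller, it is slow adaptation that destroys the margin.

### Special Case 1: Matched uncertainty

Suppose $A+BK_x=A_r$ and $BK_r=B_r$ with $[K_x\ K_r]\in\Omega$. Substitution into $f$ gives

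$$G\le-e^\top Qe+2\bar d\|Pe\|+2\|b\|\,[\kappa-\bar{\mathcal U}]_+.$$

If the right side has a negative supremum on $Z_0$, then (F) holds. This test does not involve $A$. Neither does the bound $\rho^*\le D^2$. So for $p=1$ and small $\mu$, every gain $\gamma\ge(D^2+\varepsilon)/\log(1/\mu)$ is safe.

### Special Case 2: Single-input regulation

Let $m=1$, $r\equiv0$, $x_r\equiv0$ and $R=\bar K_x$, and assume (F). Then

$$\rho^*=\sup_{z\in Z_0,\ b\ne0}\ \frac1{|b|\,\|x\|}\int_{-R}^R\big[f+2|b|\operatorname{sat}(y\|x\|)\big]_+\,dy.\tag{13}$$

To prove this, note that points with $b=0$ have $J\le0$. For $b\ne0$, put $y=\langle\Phi,\vartheta\rangle/|\Phi|$. Then $g$ equals the bracket in (13), which we call $\varphi(y)$. It is nondecreasing, and $\varphi(-R)=G<0$.

Every orbit of the frozen flow is part of an orbit of the following form. It descends a chord of the gain ball from $y_0\in[0,R]$ to $-y_0$ at speed $|\Phi|$. It then follows the sphere with $y'=-|\Phi|(1-y^2/R^2)$. For such an orbit,

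$$|\Phi|\max_sJ=\int_{-y_0}^{y_0}[\varphi]_+\,dy+\int_{-R}^{-y_0}\frac{[\varphi]_+}{1-y^2/R^2}\,dy.$$

The derivative of the right side in $y_0$ is

$$[\varphi(y_0)]_+-[\varphi(-y_0)]_+\frac{y_0^2}{R^2-y_0^2}.$$

This is nonnegative if $\varphi(-y_0)\le0$. Otherwise $\varphi$ vanishes at an unsaturated point $-y_1$ with $y_0<y_1<R$. Then $\varphi(\pm y_0)=2|\Phi|(y_1\pm y_0)$, and the derivative is again nonnegative, because $(y_1-y_0)y_0^2/(R^2-y_0^2)\le y_0$. The maximum is therefore attained at $y_0=R$, which gives (13).

## V. An Illustrative Example

The following values come from closed-form calculations. Take $\dot x=u_a$, $A_r=-1/2$, $P=Q=1$, $r\equiv x_r\equiv0$, $\bar d=0$ and $\bar{\mathcal X}=\xi=\bar{\mathcal U}=\bar K_x=1$. Then $G=-2$, and (13) gives $\rho^*=1$. Writing $K=\hat K_x$, the controller is

$$u=Kx,\qquad\dot K=-\gamma x^2h^{-p},\qquad h=1-x^2,$$

until the projection acts. Start from $x=1/2$ and $K=1$, with $\gamma=0.05$.

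With an ideal actuator, $K^2+\gamma\Psi(h)$ is conserved until $K=-1$. The closest approach to the boundary occurs at $K=0$.

| Barrier | Smallest $h$ | Magnitude of $\dot u$ at that instant |
|---|---|---|
| $p=1$ | $\frac34\exp(-20)\approx1.5\times10^{-9}$ | $\approx3.2\times10^7$ |
| $p=2$ | $3/64\approx0.047$ | $\approx21$ |

Now let $p=1$ and add a pure delay $\mu=10^{-6}$, with past command $1/2$. While $K\ge0$, we have $\exp(-\mu)Kx\le\dot x\le x$. So $\exp(-\mu)K^2+\gamma\log(1/h)$ is nondecreasing, and

$$K^2\ge1-\exp(\mu)\,\gamma\log\frac3{4h}.$$

The right side exceeds $0.28$ for $h\ge\mu/2$. Hence $h$ reaches $\mu/2$ with $K>1/2$ throughout.

The commands already issued keep $\dot x>0.49$ for a further time $\mu$, during which $x^2$ grows by more than $0.9\mu$. A delay of one microsecond thus violates the state constraint, although the plant evolves on a time scale of one second. This is consistent with Theorem 3, whose leading-order threshold is $1/\log10^6\approx0.072$.

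## VI. Conclusion

Under a strict boundary inequality, a barrier adaptive law with projection and saturation keeps the error in its ellipsoid at every adaptation gain, provided the actuator is ideal. As the gain decreases, it does so through increasingly abrupt reflections of the controller parameters. When some admissible fixed gain is unsafe, a small actuator lag therefore imposes a minimum adaptation gain in the worst case. This gain is $\rho^*/\log(1/\mu)$ to leading order for the logarithmic barrier, and has order $\mu^{p-1}$ for power barriers. We have not treated equality in (F), the limit trajectory at impacts that are not regular, or the leading constant for $p>1$.
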